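\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Splitting Norm Retrieval]{A Splitting Theorem for Norm Retrieval by Real and Complex Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
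Every finite family of subspaces of $\RR^N$ or $\CC^N$ splits canonically into single subspaces and highly redundant blocks. We show that norm retrieval splits with it, and is a linear condition outside the blocks. For instance, subspaces in general position whose dimensions add up to at most $2N-2$ in $\RR^N$, or at most $2N-1$ in $\CC^N$, do norm retrieval exactly when the identity is a linear combination of their projections. The real bound is optimal. We also classify norm retrieval for all invertible images of a generic complex frame of any length other than $4N-5$.
\end{abstract}

\maketitle

\section{Introduction}

Many instruments record the size of a linear measurement and lose its phase. Balan, Casazza and Edidin~\cite{BCE} formulated the resulting reconstruction problem in the language of frames, and the version in which one records the norms of projections onto subspaces was developed in~\cite{CCPW}. Norm retrieval asks only for the length of the signal. It was introduced in~\cite{BCCJW} as the property which allows phase retrieval to pass from a family of subspaces to their orthogonal complements.

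Hasankhani Fard~\cite{HF} classified the real frames which do norm retrieval by a condition on all of their partitions. Casazza, Ghoreishi, Jose and Tremain~\cite{CGJT} extended this to subspaces $W_1,\dots,W_M$ of $\RR^N$, where the condition has to be checked for every choice of orthonormal bases of the $W_i$. Over $\CC$ they obtained necessity only. Casazza and Cheng~\cite{CC} gave the equivalent real condition that $x\in\spn\{P_ix\}_{i=1}^M$ for every $x$, where $P_i$ projects onto $W_i$; see also~\cite{BCCHT,CT}. For subspaces, each of these criteria consists of infinitely many tests. In contrast, the single linear equation
\begin{equation}\label{E:linear}
I=\sum_{i=1}^M a_iP_i,\qquad a_i\in\RR,
\end{equation}
is sufficient for norm retrieval, though not necessary~\cite{BCCJW}. It is known to be necessary when $\sum_i\dim W_i=N$~\cite{BCCJW}. Recent results of Tran and Huynh~\cite{TH} give necessity for two proper subspaces of $\RR^N$, and for $N$ hyperplanes with independent normals.

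Here we locate the part of a family on which the infinite test is needed. We attach to every family canonical disjoint \emph{blocks}, each of total dimension at least twice the dimension of its span minus one. Our main result, Theorem~\ref{T:main}, holds over both fields. It says that norm retrieval is decided by one linear system, with at most one solution, followed by a separate test inside each block. When the whole family is one block, this is the known criterion. There are no blocks at all precisely when every subfamily $J$ with at least two members satisfies
\begin{equation}\label{E:sparse}
\sum_{i\in J}\dim W_i\le 2\dim\Big(\sum_{i\in J}W_i\Big)-\kappa,
\end{equation}
with $\kappa=2$ over $\RR$ and $\kappa=1$ over $\CC$. Norm retrieval is then equivalent to~\eqref{E:linear}. When \eqref{E:sparse} holds with $\kappa=2$, we show further that the complex necessary condition of~\cite{CGJT} is sufficient, and that over either field one random choice of orthonormal bases decides the question. The value $\kappa=2$ is optimal in these equivalences. For \eqref{E:linear} over $\CC$, the value $\kappa=-1$ fails, and we leave $\kappa=0$ open. Finally, we treat generic complex frames of every length $M\ne 4N-5$.

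Several ideas come from outside frame theory. For real full spark frames, the equivalence with~\eqref{E:linear} can be deduced from Saint-Donat's theorem~\cite{SD} that the quadrics through at most $2n$ points in linearly general position in $\mathbb P^n$ are spanned by products of linear forms. For vectors, counts like~\eqref{E:sparse} appear in work of Eisenbud and Koh~\cite{EK} on quadrics and of Lovitz and Petrov~\cite{LP} on product tensors. Our exchange argument follows Edmonds' method for matroid partition~\cite{Ed}, and Lemma~\ref{L:exchange}(2) is a version for subspaces of a reconfiguration theorem of Hanaka et al.~\cite{HIKOS}. The blocks are modelled on the Dilworth truncation, as it is used in rigidity theory~\cite{LY}.

Section~\ref{s:prelim} fixes notation. Section~\ref{s:separated} proves a splitting theorem for operators, and Section~\ref{s:blocks} constructs the blocks. The classification and its sharpness are in Section~\ref{s:class}. Section~\ref{s:frames} compares norm retrieval with phase retrieval for frames.

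\section{Preliminaries}\label{s:prelim}

The symbol $\HH^N$ stands for $\RR^N$ or $\CC^N$, and $[M]=\{1,\dots,M\}$. Throughout, $\{W_i\}_{i=1}^M$ are nonzero subspaces of $\HH^N$ with orthogonal projections $P_i$. We write $W_J=\sum_{i\in J}W_i$, and use the same convention for other families of subspaces. An operator $A$ is \textbf{supported on} a subspace with orthogonal projection $Q$ if $A=QAQ$.

\begin{definition}
The family $\{W_i\}_{i=1}^M$ does \textbf{norm retrieval} if the equalities $\|P_ix\|=\|P_iy\|$, $i\in[M]$, force $\|x\|=\|y\|$. It does \textbf{phase retrieval} if they force $x=cy$ with $|c|=1$.
\end{definition}

A \textbf{frame} is a spanning family of vectors. We take its vectors to be nonzero and identify them with the lines they span. It is \textbf{full spark} if any $N$ of its vectors are independent. A real full spark frame does phase retrieval if and only if it has at least $2N-1$ vectors~\cite{BCE}.

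\begin{definition}
Vectors $\{\phi_j\}$ have the \textbf{orthogonal partition property} if, for every set $S$ of indices,
\[
(\spn\{\phi_j\}_{j\in S})^\perp\perp(\spn\{\phi_j\}_{j\notin S})^\perp .
\]
\end{definition}

We will keep track of all the quadratic forms which the measurements determine.

\begin{definition}
For $J\subseteq[M]$, let $\cD(J)$ be the real vector space of self-adjoint operators $A$ such that $\ip{Ax,x}=\ip{Ay,y}$ whenever $\|P_ix\|=\|P_iy\|$ for all $i\in J$.
\end{definition}

Thus norm retrieval means $I\in\cD([M])$. The next lemma is the polarization argument of~\cite{CC}.

\begin{lemma}\label{L:polar}
For a self-adjoint operator $A$, the following are equivalent:
\begin{enumerate}
\item $A\in\cD(J)$.
\item If $\re\ip{P_iu,v}=0$ for all $i\in J$, then $\re\ip{Au,v}=0$.
\item $Au\in\spn_\RR\{P_iu\}_{i\in J}$ for every $u$.
\end{enumerate}
In particular, every member of $\cD(J)$ is supported on $W_J$.
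\end{lemma}

\begin{proof}
With $x=u+v$ and $y=u-v$ we have $\ip{Ax,x}-\ip{Ay,y}=4\re\ip{Au,v}$, and likewise for each $P_i$. This gives $(1)\Leftrightarrow(2)$. Taking orthogonal complements for $\re\ip{\cdot,\cdot}$ gives $(2)\Leftrightarrow(3)$. By (3), the self-adjoint operator $A$ has range in $W_J$.
\end{proof}

\begin{remark}\label{R:real}
As in~\cite{CC}, we may regard $\CC^N$ as $\RR^{2N}$ with inner product $\re\ip{\cdot,\cdot}$. This doubles all dimensions and leaves the $P_i$ unchanged. It also leaves $\cD(J)$ unchanged. Indeed, $x$ and $\ii x$ have the same measurements, so a real symmetric operator whose form is determined by the measurements commutes with multiplication by $\ii$.
\end{remark}

We will need the defect form of Rado's theorem.

\begin{theorem}[\cite{Ra}; see {\cite[Section 11.2]{Ox}}]\label{T:Rado}
Let $X_1,\dots,X_n$ be subspaces of a finite dimensional vector space. The largest dimension of $\spn\{x_1,\dots,x_n\}$ with $x_l\in X_l$ is
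\[
\min_{K\subseteq[n]}\big(\dim X_K+n-|K|\big).
\]
\end{theorem}

Over $\RR$ or $\CC$ the maximum is attained by almost every choice of the $x_l$, since it is attained wherever a certain nonzero minor does not vanish.

\section{Exchanges and Separated Pairs}\label{s:separated}

This section shows that an operator which vanishes on certain pairs of vectors splits into local pieces. We begin with the combinatorial part.

Let $\{L_j\}_{j\in E}$ be finitely many subspaces of a vector space $Y$ of dimension $d$, and let $F\subseteq E$. A \textbf{selection in $F$} consists of disjoint sets $S_1,S_2\subseteq F$ and vectors $\ell_j\in L_j$, $j\in S_1\cup S_2$, such that $\{\ell_j\}_{j\in S_r}$ is independent for $r=1,2$. Let $U_r=\spn\{\ell_j\}_{j\in S_r}$. The selection is \textbf{full} if $U_1=U_2=Y$. The indices in $F\setminus(S_1\cup S_2)$ are \textbf{free}. Given a free index $j$, a vector $w\in L_j$ and $r\in\{1,2\}$, we allow two moves.
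\begin{itemize}
\item If $w\notin U_r$, an \textbf{extension} adds $j$ to $S_r$, with $\ell_j=w$.
\item If $w\in U_r$ and $\ell_l$, $l\in S_r$, has a nonzero coefficient in the expansion of $w$, a \textbf{pivot} replaces $l$ by $j$ in $S_r$, with $\ell_j=w$.
\end{itemize}
A pivot preserves $U_1$ and $U_2$, and can be undone by another pivot.

\begin{lemma}\label{L:stuck}
Let $\sigma$ be a selection in $F$. Suppose that no selection reachable from $\sigma$ by zero or more pivots in $F$ has an extension in $F$. Then there is $D\subseteq F$ with $L_D\subseteq U_1\cap U_2$ and
\[
|F\setminus D|=\dim U_1+\dim U_2-2\dim L_D .
\]
\end{lemma}

\begin{proof}
Let $D$ be the set of indices which are free in at least one reachable selection. For a reachable selection $\tau$, let $U_r^0(\tau)$ be the span of those of its vectors whose indices lie in $S_r\cap D$.

Let $j$ be free in $\tau$ and let $w\in L_j$. There is no extension, so $w\in U_r$. Every index occurring in the expansion of $w$ can be freed by a pivot, and so lies in $D$. Hence $L_j\subseteq U_r^0(\tau)$ for $r=1,2$.

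It follows that a pivot only changes one basis of $U_r^0(\tau)$ into another. So $U_r^0$ does not depend on $\tau$, and it contains $L_j$ for every $j\in D$. Therefore $U_r^0=L_D$ and $|S_r\cap D|=\dim L_D$. Since $F\setminus D$ is the disjoint union of $S_1\setminus D$ and $S_2\setminus D$, the formula follows.
\end{proof}

For an integer $q\ge0$, consider the condition
\begin{equation}\tag{$H_q$}
|E\setminus D|\ge 2(d-\dim L_D)+q\quad\text{whenever }D\subseteq E\text{ and }L_D\ne Y.
\end{equation}

\begin{lemma}\label{L:exchange}
\begin{enumerate}
\item Under $(H_0)$, every selection in $E$ can be made full by pivots and extensions.
\item Under $(H_1)$, any two full selections in $E$ are joined by a sequence of pivots.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose a selection is not full and cannot be extended after any pivots. Lemma~\ref{L:stuck} gives $D$ with $L_D\neq Y$ and $|E\setminus D|<2(d-\dim L_D)$, contrary to $(H_0)$.

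(2) View a selection as a set of triples $(r,j,\ell_j)$. Apply pivots to the two full selections $\sigma,\sigma'$ so that $\sigma_0=\sigma\cap\sigma'$ is as large as possible, and suppose $\sigma\ne\sigma'$. Then $\sigma_0$ is not full. Let $U_1,U_2$ be its spans, and let $\Delta,\Delta'$ be the sets of indices used by $\sigma\setminus\sigma_0$ and $\sigma'\setminus\sigma_0$. Then
\[
|\Delta|=|\Delta'|=2d-\dim U_1-\dim U_2 .
\]
Observe that if $j$ is free in $\sigma$ and $w\in L_j\setminus U_r$, then the expansion of $w$ in the $r$th basis of $\sigma$ uses a triple outside $\sigma_0$. So a pivot inserts $(r,j,w)$ into $\sigma$ and retains $\sigma_0$. The same holds for $\sigma'$.

If $j\in\Delta'\setminus\Delta$, this observation lets us insert the triple of $\sigma'$ with index $j$ into $\sigma$, contradicting maximality. Hence $\Delta=\Delta'$.

Now regard $\sigma_0$ as a selection in $F=E\setminus\Delta$. Its free indices are free in both $\sigma$ and $\sigma'$. Thus a pivot of $\sigma_0$ is simultaneously a pivot of $\sigma$ and of $\sigma'$, and it preserves $\Delta$, $U_1$, $U_2$ and the size of the intersection. If an extension of $\sigma_0$ in $F$ were possible after such pivots, the observation would let us insert the new triple into both full selections, again contradicting maximality. So Lemma~\ref{L:stuck} gives $D\subseteq F$ with $L_D\ne Y$ and
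\[
|E\setminus D|=|\Delta|+|F\setminus D|=2(d-\dim L_D).
\]
This contradicts $(H_1)$.
\end{proof}

\begin{definition}
Let $\{V_j\}_{j=1}^k$ be subspaces of $\HH^N$ with projections $Q_j$. The \textbf{excess} of $J\subseteq[k]$ is $e(J)=\sum_{j\in J}\dim V_j-\dim V_J$. The family is \textbf{loose} if $|J|-2e(J)\ge2$ whenever $|J|\ge2$. A pair $(u,v)$ of vectors is \textbf{separated at $j$} if $Q_ju=0$ or $Q_jv=0$. It is \textbf{separated} if this holds at every $j$.
\end{definition}

\begin{theorem}\label{T:split}
Let $\{V_j\}_{j=1}^k$ be a loose family in $\HH^N$.
\begin{enumerate}
\item Let $K\subseteq[k]$ with $|K|\le2$. There are linear maps $R_1,R_2:\bigoplus_{j\in K}V_j\to\HH^N$ such that, for all $a,b$, we have $Q_jR_1a=a_j$ and $Q_jR_2b=b_j$ for $j\in K$, and $(R_1a,R_2b)$ is separated at every $j\notin K$.
\item An operator $A$ satisfies $\ip{Au,v}=0$ for all separated pairs if and only if $A=\sum_{j=1}^kA_j$ with $A_j$ supported on $V_j$. The $A_j$ are unique, and hence self-adjoint if $A$ is.
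\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Theta u=(Q_ju)_{j=1}^k$, and let $Y$ be the quotient of the external direct sum $\bigoplus_{j=1}^kV_j$ by the range of $\Theta$. Let $\pi_j:V_j\to Y$ be the natural maps, and put $L_j=\pi_j(V_j)$ and $d=\dim Y$. Thus
\begin{equation}\label{E:range}
(z_j)_{j=1}^k\text{ lies in the range of }\Theta\iff\sum_{j=1}^k\pi_jz_j=0.
\end{equation}
For $D\subseteq[k]$ with complement $J$, the space $Y/L_D$ is the cokernel of $u\mapsto(Q_ju)_{j\in J}$. This map has rank $\dim V_J$, so $d-\dim L_D=e(J)$. If this number is nonzero, then $|J|\ge2$, and looseness gives $|J|\ge2(d-\dim L_D)+2$. Consequently $E=[k]\setminus K$ satisfies $(H_{2-|K|})$.

(1) By Lemma~\ref{L:exchange}(1) there is a full selection in $E$. Write $\ell_j=\pi_jz_j$ with $z_j\in V_j$. Given $a$, expand
\[
-\sum_{j\in K}\pi_ja_j=\sum_{j\in S_1}c_j(a)\ell_j .
\]
The tuple with entries $a_j$ on $K$, $c_j(a)z_j$ on $S_1$ and $0$ elsewhere is linear in $a$, and lies in the range of $\Theta$ by~\eqref{E:range}. Define $R_1a$ by applying to it a fixed linear right inverse of $\Theta$ on that range. Define $R_2$ in the same way from $S_2$. Since $S_1\cap S_2=\emptyset$, these maps are as required.

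(2) Sufficiency is clear. If $A=\sum A_j$, then (1) with $K=\{j\}$ gives $\ip{A_ja,b}=\ip{AR_1a,R_2b}$ for $a,b\in V_j$, which proves uniqueness.

We prove existence by induction on $k$. For $k=0$ every pair is separated and $A=0$. For $k\ge1$, take $K=\{k\}$ and $E=[k-1]$, so that $(H_1)$ holds. Fix $a,b\in V_k$. Let $Z$ be the set of pairs $(u,v)$ with $Q_ku=a$ and $Q_kv=b$ which are separated at every $j\in E$. We claim that $\ip{Au,v}$ is constant on $Z$.

Say that disjoint sets $S_1,S_2\subseteq E$ \emph{carry} $(u,v)\in Z$ if $Q_ju=0$ on $E\setminus S_1$ and $Q_jv=0$ on $E\setminus S_2$. If they carry both $(u,v)$ and $(u',v')$, then $(u-u',v)$ and $(u',v-v')$ are separated, also at $k$. Hence
\[
\ip{Au,v}=\ip{Au',v}=\ip{Au',v'}.
\]
Denote this common value by $c(S_1,S_2)$. It does not change when the two sets are enlarged, as long as they stay disjoint.

Call a selection in $E$ \emph{feasible} if $\pi_ka\in U_1$ and $\pi_kb\in U_2$. By~\eqref{E:range}, its index sets then carry some member of $Z$. Extensions preserve feasibility and the value of $c$. So do pivots: compare the old and the new index sets with those in which the entering index has been added and the leaving index has not been removed. By both parts of Lemma~\ref{L:exchange}, $c$ takes the same value on all feasible selections.

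Given $(u,v)\in Z$, let $T_1=\{j\in E:Q_ju\ne0\}$ and $T_2=\{j\in E:Q_jv\ne0\}$. Choose maximal independent subfamilies of $\{\pi_jQ_ju\}_{j\in T_1}$ and of $\{\pi_jQ_jv\}_{j\in T_2}$. By~\eqref{E:range} they form a feasible selection, with $S_r\subseteq T_r$. So $\ip{Au,v}=c(T_1,T_2)=c(S_1,S_2)$, which proves the claim.

The constant equals $\ip{AR_1a,R_2b}$. This is sesquilinear in $(a,b)$, so it has the form $\ip{A_ka,b}$ with $A_k$ supported on $V_k$. Thus $\ip{(A-A_k)u,v}=0$ for every pair separated at $1,\dots,k-1$. The family $\{V_j\}_{j=1}^{k-1}$ is loose, and induction completes the proof.
\end{proof}

\section{Blocks and Orthonormal Bases}\label{s:blocks}

We now produce a loose family from an arbitrary family $\{W_i\}_{i=1}^M$. Some of the subspaces will be merged, and the others will be broken into lines.

Give a nonempty set $B\subseteq[M]$ the weight
\[
w(B)=\begin{cases}\dim W_i,&B=\{i\},\\ 2\dim W_B-1,&|B|\ge2.\end{cases}
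\]
For a collection $\cJ$ of disjoint nonempty subsets of $[M]$, put
\[
s(\cJ)=2\dim W_{\cup\cJ}-\sum_{B\in\cJ}w(B).
\]
Note that $s(\{B\})$ equals $\dim W_i$ if $B=\{i\}$, and equals $1$ if $|B|\ge2$.

\begin{definition}
A partition of $[M]$ is \textbf{admissible} if $s(\cJ)\ge2$ for every collection $\cJ$ of at least two of its parts.
\end{definition}

\begin{proposition}\label{P:finest}
There is a unique admissible partition which refines every admissible partition. Each of its parts $B$ with $|B|\ge2$ satisfies
\[
\sum_{i\in B}\dim W_i\ge2\dim W_B-1 .
\]
\end{proposition}

\begin{proof}
Start with the partition into singletons. While the current partition is not admissible, take a collection $\cJ$ of parts which is minimal under inclusion subject to $|\cJ|\ge2$ and $s(\cJ)\le1$, and merge it into one part. This process ends at an admissible partition. At each step $w(\cup\cJ)\le\sum_{B\in\cJ}w(B)$. So every part always satisfies $w(B)\le\sum_{i\in B}\dim W_i$, which gives the stated inequality.

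Suppose the current partition refines an admissible partition $\mathcal Q$. It remains to show that the next one does too. If not, then $\cup\cJ$ meets parts $C_1,\dots,C_n$ of $\mathcal Q$ with $n\ge2$. Let $\cJ_t$ consist of the members of $\cJ$ inside $C_t$. We have $s(\cJ_t)\ge s(\{C_t\})$. Indeed, equality holds if $C_t$ is a singleton. Otherwise the right side is $1$, and the left side is at least $1$, either because $|\cJ_t|=1$ or by minimality of $\cJ$.

Let $e$ and $e'$ be the excesses of the families $\{W_{\cup\cJ_t}\}_{t=1}^n$ and $\{W_{C_t}\}_{t=1}^n$. Excess is the dimension of the kernel of the addition map on the external direct sum, so $e\le e'$. Therefore
\[
s(\cJ)=\sum_ts(\cJ_t)-2e\ge\sum_ts(\{C_t\})-2e'=s(\{C_1,\dots,C_n\})\ge2,
\]
a contradiction.
\end{proof}

For the rest of this section fix an admissible partition. Let $B_1,\dots,B_p$ be its parts with at least two elements, and let $G$ be the set of remaining indices. Choose an orthonormal basis $\{\phi_{ij}\}_j$ of $W_i$ for each $i\in G$. The choices form a product of orthogonal or unitary groups, which we equip with Haar measure. Call a choice \textbf{good} if the family
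\begin{equation}\label{E:family}
\{W_{B_t}\}_{t=1}^p\ \text{ together with the lines }\ \{\spn\phi_{ij}\}_{i\in G,\,j}
\end{equation}
is loose.

\begin{lemma}\label{L:good}
The good choices form an open set of full measure.
\end{lemma}

\begin{proof}
Openness follows from lower semicontinuity of rank. Fix a subfamily $\{V_j\}_{j\in J}$ of~\eqref{E:family} with $|J|\ge2$. Say it uses a collection $\mathcal B$ of the parts $B_t$, and $m_i\ge1$ lines from $W_i$ for each $i$ in a set $G_1\subseteq G$.

The $m_i$ lines span a uniformly distributed $m_i$-dimensional subspace of $W_i$, just as $m_i$ independent Gaussian vectors of $W_i$ do. Apply Theorem~\ref{T:Rado} in $\HH^N/W_{\cup\mathcal B}$, using $m_i$ copies of the image of each $W_i$. The minimum is attained by a set containing all or none of the copies of each subspace. So there is $G_2\subseteq G_1$ such that, almost surely,
\[
\dim V_J=\dim W_{\cup\cJ}+m,\qquad \cJ=\mathcal B\cup\{\{i\}:i\in G_2\},\qquad m=\sum_{i\in G_1\setminus G_2}m_i .
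\]
Since $m_i\le\dim W_i$, we obtain
\[
|J|-2e(J)=2\dim V_J-\sum_{B\in\mathcal B}w(B)-\sum_{i\in G_2}m_i-m\ge s(\cJ)+m .
\]
If $s(\cJ)\ge2$ we are done. Otherwise admissibility leaves two cases. If $\cJ$ is empty, then $s(\cJ)=0$ and $m=|J|\ge2$. If $\cJ$ consists of one $B_t$, or of one $\{i\}$ with $\dim W_i=1$, then $s(\cJ)=1$ and $m=|J|-1\ge1$. There are finitely many subfamilies, so the lemma follows.
\end{proof}

\begin{proposition}\label{P:key}
Let $A$ be self-adjoint. Suppose that, for every good choice, $\ip{Au,v}=0$ for all pairs separated with respect to~\eqref{E:family}. Then
\[
A=\sum_{i\in G}a_iP_i+\sum_{t=1}^pA_t,
\]
where $a_i\in\RR$ and $A_t$ is self-adjoint and supported on $W_{B_t}$. No operator has two different representations of this form.
\end{proposition}

\begin{proof}
Fix a good choice. Theorem~\ref{T:split}(2) gives the uniqueness statement, and a representation
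\[
A=\sum_{i\in G}\sum_ja_{ij}\phi_{ij}\phi_{ij}^*+\sum_{t=1}^pA_t,\qquad a_{ij}\in\RR .
\]
We must show that $a_{ij}=a_{il}$ for $j\ne l$. Replace $\phi_{ij},\phi_{il}$ by
\[
\psi=\cos\theta\,\phi_{ij}+\sin\theta\,\phi_{il},\qquad \psi'=-\sin\theta\,\phi_{ij}+\cos\theta\,\phi_{il}.
\]
For small $\theta>0$ the new choice is also good. Apply Theorem~\ref{T:split}(1) to the original choice, with $K$ consisting of the lines of $\phi_{ij}$ and $\phi_{il}$. We get $u,v$ whose projections onto $\spn\{\phi_{ij},\phi_{il}\}$ are $\psi$ and $\psi'$, and which are separated at all other members of~\eqref{E:family}. Since $v\perp\psi$ and $u\perp\psi'$, the pair is separated for the new choice. Hence
\[
0=\ip{Au,v}=(a_{il}-a_{ij})\sin\theta\cos\theta .\qedhere
\]
\end{proof}

\section{Classification of Norm Retrieval}\label{s:class}

We first recall the classification which we are going to refine.

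\begin{theorem}[\cite{CGJT}]\label{T:CGJT}
Subspaces $\{W_i\}_{i=1}^M$ of $\RR^N$ do norm retrieval if and only if, for every choice of orthonormal bases of the $W_i$, the combined family of vectors has the orthogonal partition property.
\end{theorem}

\begin{definition}
Regard $\{W_i\}_{i=1}^M$ as a family of real subspaces, using Remark~\ref{R:real} in the complex case, and take its finest admissible partition. The parts with at least two elements are the \textbf{blocks} of the family.
\end{definition}

By Proposition~\ref{P:finest}, a block $B$ has total dimension at least $2\dim W_B-1$ in the real case, and at least $2\dim W_B$ in the complex case. The following is our main result. It makes no assumption on the subspaces.

\begin{theorem}\label{T:main}
Let $\{W_i\}_{i=1}^M$ be subspaces of $\RR^N$ or $\CC^N$ with blocks $B_1,\dots,B_p$, and let $G$ be the set of indices lying in no block. Then
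\begin{equation}\label{E:main}
\cD([M])=\bigoplus_{i\in G}\RR P_i\ \oplus\ \bigoplus_{t=1}^p\cD(B_t).
\end{equation}
Moreover, the linear system
\begin{equation}\label{E:system}
I=\sum_{i\in G}a_iP_i+\sum_{t=1}^pA_t,\qquad a_i\in\RR,\quad A_t=A_t^*\text{ supported on }W_{B_t},
\end{equation}
has at most one solution, and the following are equivalent:
\begin{enumerate}
\item $\{W_i\}_{i=1}^M$ does norm retrieval.
\item The system \eqref{E:system} has a solution, and $A_tx\in\spn_\RR\{P_ix\}_{i\in B_t}$ for all $t$ and all $x\in W_{B_t}$.
\end{enumerate}
In the real case these are also equivalent to:
\begin{enumerate}
\item[(3)] The system \eqref{E:system} has a solution with the following property. For each $t$, each choice of orthonormal bases $\{\phi_{ij}\}_j$ of the $W_i$ with $i\in B_t$, and each set $S$ of their indices,
\[
A_t\big((\spn\{\phi_{ij}\}_{(i,j)\in S})^\perp\big)\perp(\spn\{\phi_{ij}\}_{(i,j)\notin S})^\perp .
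\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{R:real}, it suffices to prove \eqref{E:main} and the uniqueness statement over $\RR$. Uniqueness is part of Proposition~\ref{P:key}. It also shows that the sum in \eqref{E:main} is direct, and this sum is clearly contained in $\cD([M])$.

Let $A\in\cD([M])$. A pair separated with respect to a family~\eqref{E:family} satisfies $\ip{P_iu,v}=0$ for all $i\in[M]$, so $\ip{Au,v}=0$ by Lemma~\ref{L:polar}. Proposition~\ref{P:key} gives $A=\sum_{i\in G}a_iP_i+\sum_tA_t$ with $A_t$ supported on $W_{B_t}$.

To see that $A_t\in\cD(B_t)$, let $\ip{P_iu_0,v_0}=0$ for all $i\in B_t$, and fix a good choice of bases. By Theorem~\ref{T:split}(1) there are $u,v$ which have the same projections onto $W_{B_t}$ as $u_0,v_0$ and are separated at every other member of~\eqref{E:family}. Then $\ip{P_iu,v}=0$ for all $i\in[M]$, and so
\[
0=\ip{Au,v}=\ip{A_tu_0,v_0}.
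\]
This proves~\eqref{E:main}. Applying it to $I$ and using Lemma~\ref{L:polar} gives $(1)\Leftrightarrow(2)$.

Finally, $P_iu\perp P_iv$ if and only if $W_i$ has an orthonormal basis each of whose members is orthogonal to $u$ or to $v$. (If $P_iu\neq0$, use a basis containing $P_iu/\|P_iu\|$.) So over $\RR$, Lemma~\ref{L:polar}(2) shows that the condition on $A_t$ in (3) says exactly that $A_t\in\cD(B_t)$.
\end{proof}

If a spanning real family is a single block, then $A_1=I$ and we recover Theorem~\ref{T:CGJT}. In general, the subspaces outside the blocks require no choice of bases and no partitions, and different blocks are tested independently. When there are no blocks, only the linear system remains.

\begin{corollary}\label{C:linear}
Suppose \eqref{E:sparse} holds for every $J$ with $|J|\ge2$, where $\kappa=2$ in $\RR^N$ and $\kappa=1$ in $\CC^N$. Then $\cD([M])=\spn_\RR\{P_i\}_{i=1}^M$. Hence the family does norm retrieval if and only if $I\in\spn_\RR\{P_i\}_{i=1}^M$.

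In particular, this holds if $\dim W_J=\min\{N,\sum_{i\in J}\dim W_i\}$ for all $J$ and $\sum_{i=1}^M\dim W_i\le2N-\kappa$.
\end{corollary}

\begin{proof}
In terms of real dimensions, both hypotheses say that the partition into singletons is admissible. So there are no blocks.
\end{proof}

\begin{remark}
The corollary contains two earlier results. A family doing norm retrieval must span. If also $\sum\dim W_i=N$, the $W_i$ are independent, so \eqref{E:linear} holds. Applying it to vectors of each $W_j$ shows that all $a_i=1$ and that the $W_i$ are orthogonal, which is \cite[Theorem 5.5]{BCCJW}. Two proper subspaces which span also satisfy~\eqref{E:sparse}. Applying $I=a_1P_1+a_2P_2$ to $W_1^\perp$ and $W_2^\perp$ gives $a_1=a_2=1$, so $W_2=W_1^\perp$. This is \cite[Theorem 3.14]{TH}, now over both fields.
\end{remark}

The next theorem gives a converse to the complex necessary condition in~\cite{CGJT}. It also replaces all choices of bases by a single random one.

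\begin{theorem}\label{T:onebasis}
Let $\{W_i\}_{i=1}^M$ be subspaces of $\RR^N$ or $\CC^N$ satisfying \eqref{E:sparse} with $\kappa=2$ for every $J$ with $|J|\ge2$. The following are equivalent:
\begin{enumerate}
\item The family does norm retrieval.
\item Every choice of orthonormal bases of the $W_i$ has the orthogonal partition property.
\item The choices with the orthogonal partition property have positive measure.
\item $I\in\spn_\RR\{P_i\}_{i=1}^M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications $(4)\Rightarrow(1)$ and $(2)\Rightarrow(3)$ are clear.

$(1)\Rightarrow(2)$: If each basis vector is orthogonal to $u$ or to $v$, then $\ip{P_iu,cv}=0$ for all $i$ and all scalars $c$. By Lemma~\ref{L:polar}, $\re\ip{u,cv}=0$ for all $c$, so $u\perp v$.

$(3)\Rightarrow(4)$: We use Section~\ref{s:blocks} over the scalar field of $\HH^N$, where the partition into singletons is admissible. Let $g$ be the Gram determinant of $\{I\}\cup\{\phi_{ij}\phi_{ij}^*\}$ in the trace inner product, viewed as a function of the choice of bases. For a good choice, Theorem~\ref{T:split}(2) shows that the $\phi_{ij}\phi_{ij}^*$ are independent, and that the orthogonal partition property holds exactly when $I$ lies in their span. This happens exactly when $g=0$.

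By (3) and Lemma~\ref{L:good}, the real analytic function $g$ vanishes on a set of positive measure, and hence on a connected component of the space of choices. Changing the signs of basis vectors preserves $g$ and permutes the components transitively, so $g$ vanishes identically. Thus every good choice has the orthogonal partition property. Proposition~\ref{P:key} with $A=I$ gives (4).
\end{proof}

A family which fails norm retrieval can still have exceptional choices with the orthogonal partition property; see \cite[Example 3.9]{TH}. We now turn to the constants. The first example is a variant of examples in~\cite{BCCJW,CGJT}.

\begin{example}\label{Ex:cone}
Let $N\ge3$ and $X=\operatorname{diag}(1,\dots,1,-1)$. The cone $\{\phi\in\RR^N:\ip{X\phi,\phi}=0\}$ is not contained in finitely many hyperplanes, so it contains a full spark frame of $2N-1$ vectors. This frame satisfies \eqref{E:sparse} with $\kappa=1$, and it does phase retrieval in $\RR^N$. But $\tr(XP_i)=0$ for all $i$ while $\tr X\ne0$, so \eqref{E:linear} fails. Thus $\kappa=2$ is optimal in the real case of Corollary~\ref{C:linear}.

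Now view the same vectors in $\CC^N$. One side of every partition spans, so the orthogonal partition property holds. By the complex case of Corollary~\ref{C:linear}, norm retrieval fails. So $\kappa=2$ is optimal in Theorem~\ref{T:onebasis} over both fields, and Theorem~\ref{T:CGJT} is false over $\CC$ without an extra hypothesis. (The criterion is stated for $\HH^n$ in \cite[Theorem 4.7]{CT}, but the proof there uses real scalars.)
\end{example}

\begin{example}\label{Ex:seven}
In $\CC^3$ consider the vectors
\[
\phi=\big(e^{\ii\theta},\,e^{-\ii\theta},\,\sqrt{2\cos2\theta}\,e^{\ii\eta}\big),\qquad|\theta|<\pi/4,\quad\eta\in\RR .
\]
Comparing coefficients, first in $\eta$ and then in $\theta$, shows that the Hermitian matrices $X$ with $\phi^*X\phi=0$ for all these $\phi$ are exactly
\[
X_{s,t}=\begin{pmatrix}s&t&0\\ t&-s&0\\0&0&-t\end{pmatrix},\qquad s,t\in\RR .
\]
So the matrices $\phi\phi^*$ span a real space of dimension seven. By analyticity, almost every choice of seven of these vectors is full spark and has outer products spanning that space.

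If $x,y$ have the same measurements for such a frame, then $xx^*-yy^*=X_{s,t}$ for some $s,t$. This matrix is singular and $\det X_{s,t}=t(s^2+t^2)$, so $t=0$. Hence $\|x\|^2-\|y\|^2=\tr X_{s,0}=0$, and the frame does norm retrieval. However, \eqref{E:linear} fails because $\tr X_{0,1}\ne0$.

The frame satisfies \eqref{E:sparse} with $\kappa=-1$. Adjoining an orthonormal basis of the complement of $\CC^3$ gives such an example in every $\CC^N$, $N\ge3$. We do not know whether the complex case of Corollary~\ref{C:linear} holds with $\kappa=0$.
\end{example}

\section{Phase Retrieval and Norm Retrieval for Frames}\label{s:frames}

Phase retrieval and equation~\eqref{E:linear} are the two evident reasons for a frame to do norm retrieval. This section gives conditions under which there are no others. We start with the real case.

\begin{corollary}\label{C:frames}
Suppose each block of a frame for $\RR^N$ is full spark in its own span. Then the frame does norm retrieval if and only if \eqref{E:system} has a solution. Also, a full spark frame for $\RR^N$ does norm retrieval if and only if it does phase retrieval or satisfies~\eqref{E:linear}.
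\end{corollary}

\begin{proof}
A block $B$ has at least $2\dim W_B-1$ vectors, so it does phase retrieval in $W_B$. Thus $\cD(B)$ contains every self-adjoint operator supported on $W_B$, and Theorem~\ref{T:main} gives the first statement. A full spark frame does phase retrieval if $M\ge2N-1$, and otherwise Corollary~\ref{C:linear} applies.
\end{proof}

For generic complex frames the same alternative holds well beyond the range of Corollary~\ref{C:linear}. The proof combines the complexification and dimension count of~\cite{CEHV} with a standard argument of Bertini type.

\begin{theorem}\label{T:generic}
Let $M\ge N\ge2$ with $M\ne4N-5$. There is a null set $\mathcal N\subset(\CC^N)^M$, invariant under all invertible operators on $\CC^N$, such that every $\Phi=\{\phi_i\}_{i=1}^M$ outside $\mathcal N$ either does phase retrieval or has
\[
\cD([M])=\spn_\RR\{\phi_i\phi_i^*\}_{i=1}^M .
\]
Consequently, for $\Phi\notin\mathcal N$ and every invertible $T$, the frame $\{T\phi_i\}_{i=1}^M$ does norm retrieval if and only if $\Phi$ does phase retrieval or $(T^*T)^{-1}\in\spn_\RR\{\phi_i\phi_i^*\}_{i=1}^M$.
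\end{theorem}

\begin{proof}
Let $\mathcal N$ consist of the tuples which are not frames, and the frames for which both alternatives fail. Applying $T$ preserves phase retrieval and replaces $\cD([M])$ by $T\cD([M])T^*$. This gives the invariance and the last statement. It remains to show that $\mathcal N$ is null.

For $M\le2N-1$ this follows from Corollary~\ref{C:linear}, since almost every frame is full spark. For $M\ge4N-4$, a generic frame does phase retrieval~\cite{CEHV}. So assume $2N\le M\le4N-6$, and put $n=4N-4-M\ge2$.

\emph{Step 1: the complexified problem.} Let $\Sigma$ be the variety of complex $N\times N$ matrices of rank at most two. It is irreducible of dimension $4N-4$ and smooth at matrices of rank two. Its coordinate ring $R$ is Cohen--Macaulay~\cite{HE}. For $\xi=(\psi_i,\phi_i)_{i=1}^M\in(\CC^N\times\CC^N)^M$, put
\[
h_i(X)=\psi_i^TX\phi_i,\qquad R_\xi=R/(h_1,\dots,h_M),\qquad Z_\xi=\operatorname{Spec}R_\xi .
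\]
Call $X\in Z_\xi$ \emph{ordinary} if it has rank two and $(X\phi_i,X^T\psi_i)\ne(0,0)$ for every $i$.

For fixed $X\ne0$ in $\Sigma$, the set of $\xi$ with $X\in Z_\xi$ has codimension $M$. If $X$ has rank two, the subset on which $X$ is not ordinary has codimension $M+3$, since $X\phi_i=X^T\psi_i=0$ imposes four conditions. The rank one matrices have dimension $2N-1<M$. By the theorem on dimensions of fibres, for generic $\xi$ we have $\dim Z_\xi\le n$, there is no rank one matrix in $Z_\xi$, and its nonzero points which are not ordinary form a set of dimension at most $n-3$. Even with the origin included, this set has dimension at most $n-2$.

The equations $h_i=0$ define a smooth scheme at the pairs $(X,\xi)$ with $X$ ordinary, because each $h_i$ has nonzero differential in its own variables $(\psi_i,\phi_i)$. By generic smoothness \cite[III.10.7]{Ha}, $Z_\xi$ is smooth at its ordinary points for generic $\xi$.

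For such $\xi$, the $M$ linear forms $h_i$ lower the dimension of the graded Cohen--Macaulay ring $R$ by $M$. So $R_\xi$ is Cohen--Macaulay of pure dimension $n$. It is regular in codimension one, hence normal by Serre's criterion. It is graded with degree zero part $\CC$, so it has no nontrivial idempotents and is a domain. No nonzero linear form vanishes on $\Sigma$. We conclude that $Z_\xi$ is an irreducible variety, and that every linear form vanishing on it is a combination of the $h_i$.

A nonzero polynomial in $\xi$ does not vanish identically on the set $\psi_i=\overline{\phi_i}$, $i\in[M]$. So these conclusions hold for almost every $\Phi$ when $h_i(X)=\phi_i^*X\phi_i$. Write $Z_\Phi$ for $Z_\xi$ in this case. It is invariant under the conjugation $X\mapsto X^*$, and its real points are its Hermitian points.

\emph{Step 2: the Hermitian points.} Let $\Phi$ be a frame. A nonzero Hermitian $X\in Z_\Phi$ cannot be semidefinite, since it would then annihilate every $\phi_i$. So it has one positive and one negative eigenvalue, and $X=xx^*-yy^*$ for vectors $x,y$ with the same measurements. Such an $X$ exists exactly when $\Phi$ fails phase retrieval.

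Let $F$ be the set of frames which fail phase retrieval, and let $F_0$ be the set of frames for which $Z_\Phi$ has an ordinary Hermitian point. Given $\Phi\in F$ and $X$ as above, choose $z$ with $z^*Xz=0$ and $Xz\ne0$. Replacing each $\phi_i\in\ker X$ by $\phi_i+\varepsilon z$ makes $X$ ordinary. Hence $F\subseteq\overline{F_0}$. The set $F_0$ is semialgebraic, so $\overline{F_0}\setminus F_0$ has smaller dimension than $F_0$ \cite[Proposition 2.8.13]{BCR} and is null.

Thus, for almost every $\Phi\in F$, the irreducible variety $Z_\Phi$ has a smooth real point. Near that point, the implicit function theorem identifies the real points in $Z_\Phi$ with an open piece of $\RR^n$ in $\CC^n$. So they are Zariski dense in $Z_\Phi$. If $A\in\cD([M])$, the linear form $\tr(AX)$ vanishes at every real point, and hence on $Z_\Phi$. By Step 1, $A=\sum_ic_i\phi_i\phi_i^*$. Since $A$ is self-adjoint, we may replace each $c_i$ by its real part.
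\end{proof}

The length $4N-5$ cannot be included in general. For frames near the one in Example~\ref{Ex:seven}, the Hermitian matrices orthogonal to all $\phi_i\phi_i^*$ still form a plane containing exactly one line of singular matrices. These frames fail phase retrieval and have $\dim\cD([7])=8$. They form an open set on which both alternatives fail.

Our last example shows that genericity cannot be replaced by full spark. It also shows that for full spark complex frames the bound $2N-1$ in Corollary~\ref{C:linear} is within two of the best possible, in every dimension $N\ge3$. The square root in it is suggested by the formula for three hyperplanes in \cite[Theorem 2.5]{TH}.

\begin{example}
Let $N\ge3$. For $x=(a,b,x_2,\dots,x_{N-1})\in\CC^N$, put
\[
f_x(z)=a(1-z^N)+b(z+z^{N+1})+\sum_{k=2}^{N-1}x_kz^k .
\]
On the unit circle write $|f_x(z)|^2=\sum_{|k|\le N+1}r_kz^k$. Then $r_{N+1}=b\bar a$, $r_N=|b|^2-|a|^2$ and $r_0=\|x\|^2+|a|^2+|b|^2$. Hence
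\[
\|x\|^2=r_0-\sqrt{r_N^2+4|r_{N+1}|^2}.
\]
The real trigonometric polynomials of degree at most $N+1$ with $r_N$ real form a space of dimension $2N+2$. For almost every choice of points $z_1,\dots,z_{2N+2}$ on the circle, the values at these points determine each member of that space. For almost every choice, the vectors defined by $\ip{x,\phi_i}=f_x(z_i)$ are also full spark, because $f_{e_1},\dots,f_{e_N}$ are independent polynomials.

So we obtain a full spark frame of $2N+2$ vectors which does norm retrieval. On the circle $|f_{e_1}|^2+|f_{e_2}|^2=4|f_{e_3}|^2$, while $\|e_1\|^2+\|e_2\|^2\ne4\|e_3\|^2$. Thus \eqref{E:linear} fails. For $N\ge4$ phase retrieval fails as well, since $z^2+2z^3$ and $2z^2+z^3$ have the same modulus on the circle.
\end{example}

\begin{thebibliography}{99}

\bibitem{BCCJW} S. Bahmanpour, J. Cahill, P.G. Casazza, J. Jasper and L.M. Woodland, \emph{Phase retrieval and norm retrieval}, Contemp. Math. \textbf{650} (2015), 3--14.

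\bibitem{BCE} R. Balan, P.G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BCCHT} S. Botelho-Andrade, P.G. Casazza, D. Cheng, J. Haas and T.T. Tran, \emph{Phase retrieval in $\ell_2(\RR)$}, arXiv:1804.01139.

\bibitem{CCPW} J. Cahill, P.G. Casazza, J. Peterson and L. Woodland, \emph{Phase retrieval by projections}, Houston J. Math. \textbf{42} (2016), 537--558.

\bibitem{CC} P.G. Casazza and D. Cheng, \emph{Associating vectors in $\CC^n$ with rank 2 projections in $\RR^{2n}$: with applications}, arXiv:1703.02657.

\bibitem{CGJT} P.G. Casazza, D. Ghoreishi, S. Jose and J.C. Tremain, \emph{Norm retrieval and phase retrieval by projections}, Axioms \textbf{6} (2017), no. 1; arXiv:1701.08014.

\bibitem{CT} P.G. Casazza and J.C. Tremain, \emph{An elementary proof of a fundamental result in phase retrieval}, arXiv:2010.07058.

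\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. \textbf{38} (2015), 346--356.

\bibitem{Ed} J. Edmonds, \emph{Minimum partition of a matroid into independent subsets}, J. Res. Nat. Bur. Standards \textbf{69B} (1965), 67--72.

\bibitem{EK} D. Eisenbud and J.-H. Koh, \emph{Remarks on points in a projective space}, in Commutative Algebra, MSRI Publ. \textbf{15}, Springer, 1989.

\bibitem{HIKOS} T. Hanaka, Y. Iwamasa, Y. Kobayashi, Y. Okada and R. Saito, \emph{Basis sequence reconfiguration in the union of matroids}, arXiv:2409.07848.

\bibitem{Ha} R. Hartshorne, \emph{Algebraic Geometry}, Springer, 1977.

\bibitem{HF} M.A. Hasankhani Fard, \emph{Norm retrievable frames in $\RR^n$}, Electron. J. Linear Algebra \textbf{31} (2016), 425--432.

\bibitem{HE} M. Hochster and J.A. Eagon, \emph{Cohen--Macaulay rings, invariant theory, and the generic perfection of determinantal loci}, Amer. J. Math. \textbf{93} (1971), 1020--1058.

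\bibitem{LY} L. Lov\'asz and Y. Yemini, \emph{On generic rigidity in the plane}, SIAM J. Algebraic Discrete Methods \textbf{3} (1982), 91--98.

\bibitem{LP} B. Lovitz and F. Petrov, \emph{A generalization of Kruskal's theorem on tensor decomposition}, arXiv:2103.15633.

\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Ra} R. Rado, \emph{A theorem on independence relations}, Quart. J. Math. \textbf{13} (1942), 83--89.

\bibitem{SD} B. Saint-Donat, \emph{Sur les \'equations d\'efinissant une courbe alg\'ebrique}, C. R. Acad. Sci. Paris S\'er. A \textbf{274} (1972), 324--327 and 487--489.

\bibitem{TH} T.T. Tran and P.T. Huynh, \emph{On phase and norm retrieval by subspaces}, arXiv:2601.01111.

\end{thebibliography}

\end{document}
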